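# STRONG DUALITY FORCES TRIANGULAR CYLINDERS FOR THREE-PHASE PARTITIONS OF $R^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitions of $R^n$ into three phases with least interfacial area, together with the dual problem of paired calibrations. We prove that a partition of $R^4$ which attains the dual value in every ball consists of one phase, two half-spaces, or the three wedges of a regular triangular cylinder. In any dimension, a partition which attains the dual value has only smooth interfaces and smooth triple junctions outside a set of dimension at most $n-5$. The known bound for general minimizers is $n-4$. The proof combines a two-valued second variation with an integral identity in which the torsion terms along the junction cancel. Without strong duality, we classify the minimizing cones in $R^4$ that have a continuous symmetry.

**Key words.** partition problem, strong duality, paired calibration, triangular cylinder, triple junction, Bernstein theorem

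**AMS subject classifications.** 49Q05, 49Q20, 49N15, 53A10

## 1. Introduction

Kawasaki [9] studied an extremal problem induced by the planar three-phase partition problem: join three convex sets by a shortest tripod. He proved that, in the non-degenerate case, its value in $R^n$ equals the largest width of a triangular cylinder separating the sets, and that a regular triangular cylinder is optimal. In that theorem the primal object stays one-dimensional. In the partition problem itself the interfaces are hypersurfaces, and they may be curved when $n\ge3$. We ask whether triangular cylinders still account for every case of strong duality on the whole space.

Let $E=(E_1,E_2,E_3)$ be a partition of a ball $B\subset R^n$ into sets of finite perimeter, and let $F(E;B)$ be the total area of its interfaces. The primal problem is

$$(P)\qquad \text{Minimize } F(E';B)\quad\text{subject to } E'\text{ having the same trace as } E \text{ on }\partial B .$$

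Its dual is the problem of paired calibrations of Lawlor and Morgan [12] and Brakke [4]:

$$(D)\qquad\begin{array}{ll}\text{Maximize}&\displaystyle\sum_{j=1}^3\int_{\partial B}1_{E_j}\,\xi_j\cdot n_B\\[2mm] \text{subject to}&\xi_j\in L^\infty(B;R^n),\quad \operatorname{div}\xi_j=0,\quad |\xi_i-\xi_j|\le1 ,\end{array}$$

where $n_B$ is the outer normal. We say that $E$ is *calibrated in $B$* if $F(E;B)=\sup(D)$. Equivalently, $E$ solves $(P)$ and there is no duality gap.

A feasible solution of $(D)$ is a field of triangles. A constant equilateral field corresponds to a regular triangular cylinder. It calibrates the three $120^\circ$ wedges whose interfaces are perpendicular to the facets of the cylinder. We call a partition of $R^n$ *standard* if it consists of these three wedges, of two half-spaces, or of one phase. Our main results are the following.

**Theorem 1.1.** *A three-phase partition of $R^4$ is calibrated in every ball if and only if it is standard.*

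**Theorem 1.2.** *Let a three-phase partition be calibrated in a ball $B\subset R^n$. Then, outside a relatively closed set $S\subset B$, its interface is locally a smooth hypersurface, or three smooth hypersurfaces meeting at $120^\circ$ along a smooth common boundary. The set $S$ is empty if $n\le4$, discrete if $n=5$, and of Hausdorff dimension at most $n-5$ if $n\ge6$.*

Taylor [16] classified the minimizing three-phase cones in $R^3$. Together with Simon's theorem [14], this gives $\dim S\le n-4$ for all minimizers, and leaves open the possibility of isolated singular points in $R^4$. To our knowledge, these have not been excluded before, with or without a calibration. Valfells [17] classified the piecewise linear soap-film cones in $R^4$; our task is to exclude curved three-phase cones.

For two phases, the corresponding theorem is due to Almgren [2] in $R^4$ and to Simons [15] up to $R^7$. Neither proof applies directly to a triple junction. Almgren uses the Hopf differential, but the conformal parameters of three sheets need not agree along their junction. (Matinpour [13] uses Hopf differentials for free boundary $Y$-surfaces.) Simons inserts the length $|A|$ of the second fundamental form into the second variation. At a junction the three normal velocities must sum to zero, see for example Wang [18], so $|A|$ is not admissible.

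We show that strong duality replaces the zero-sum condition by the triangle inequalities, which the three functions $|A_j|$ do satisfy. We then show that, in $R^4$, the junction term of the second variation is exactly the junction term of Simons' identity.

Section 2 collects the convex relaxation and the known regularity theory. Section 3 proves the second-order optimality condition, and Section 4 proves the main theorems. Section 5 treats minimizers which may have a duality gap, and Section 6 treats unequal interface tensions.

Our notation is as follows. Indices are taken modulo 3. We put $\Sigma_j:=\partial^*E_{j+1}\cap\partial^*E_{j-1}$, and $\nu_j$ is its unit normal pointing from $E_{j+1}$ into $E_{j-1}$. With $\mu_j:=\nu_j\,\mathcal H^{n-1}|_{\Sigma_j}$ we have

$$F(E;U)=\sum_j|\mu_j|(U),\qquad D1_{E_j}=\mu_{j+1}-\mu_{j-1}. \tag{1.1}$$

The *interface* is the support of $F(E;\cdot)$, and $1_E:=(1_{E_1},1_{E_2},1_{E_3})$. A partition is *minimal* if no compactly supported change into another partition decreases $F$. It is a *cone* if each phase is invariant under dilations.

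## 2. Preliminaries

For $p=(p_1,p_2,p_3)\in(R^n)^3$ with $\sum p_j=0$, define the norm

$$\Psi(p):=\min\Big\{\sum_j|m_j|\ \Big|\ p_j=m_{j+1}-m_{j-1}\ (j=1,2,3)\Big\}.$$

For $u\in BV_{loc}(\Omega;R^3)$ with $\sum u_j=1$, put $F(u;U):=\int_U\Psi(Du)$. This is the convex relaxation of Chambolle, Cremers and Pock [6], without the constraint $u_j\ge0$. Since $|\nu+c|+2|c|\ge|\nu|$ for all vectors $\nu$ and $c$, we have $F(1_E;U)=F(E;U)$.

We say that $E$ is *strongly minimal* in an open set $\Omega$ if $F(E;U)\le F(u;U)$ whenever $U\Subset\Omega$ is open and $u-1_E$ has compact support in $U$. A strongly minimal partition is minimal.

**Lemma 2.1.** *(Weak duality) If $u\in BV(B;R^3)$ satisfies $\sum u_j=1$ and has the same trace as $1_E$, then $\sup(D)\le F(u;B)$. Hence a partition calibrated in $B$ is strongly minimal in $B$.*

*Proof.* If $|\xi_i-\xi_j|\le1$ and $p_j=m_{j+1}-m_{j-1}$, then

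$$\sum_j\xi_j\cdot p_j=\sum_j(\xi_{j-1}-\xi_{j+1})\cdot m_j\le\sum_j|m_j|.$$

So a feasible $\xi$ which is smooth on $\overline B$ satisfies

$$\sum_j\int_{\partial B}u_j\,\xi_j\cdot n_B=\sum_j\int_B\xi_j\cdot dDu_j\le F(u;B).\tag{2.1}$$

By dilation and mollification, every feasible $\xi$ is an $L^1$ limit of uniformly bounded smooth feasible fields. Their normal traces converge weakly\* in $L^\infty(\partial B)$, so the inequality passes to the limit. □

**Lemma 2.2.** *(a) An $L^1_{loc}$ limit of strongly minimal partitions is strongly minimal.*

*(b) If $E'\times R$ is strongly minimal in $R^n$, then $E'$ is strongly minimal in $R^{n-1}$.*

*Proof.* (a) Let $E^k\to E$. Filling a ball with one phase gives uniform local area bounds, so $E$ has locally finite perimeter. Let $u-1_E$ have compact support $K\subset U$, and take $\chi\in C_c^\infty(U;[0,1])$ equal to 1 near $K$. Comparing $E^k$ with $\chi u+(1-\chi)1_{E^k}$ gives

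$$\int\chi\,\Psi(D1_{E^k})\le\int\chi\,\Psi(Du)+C\int|\nabla\chi|\,|1_E-1_{E^k}|.$$

By lower semicontinuity, $\int\chi\,\Psi(D1_E)\le\int\chi\,\Psi(Du)$. These two measures agree outside $K$, which proves (a).

(b) Let $u'$ be a competitor for $E'$ in $U'$. Let $\chi(t)$ be 1 on $[-L,L]$ and decrease linearly to 0 at $\pm(L+1)$. Comparing $E'\times R$ with $1_{E'}+\chi(t)(u'-1_{E'})$ gives

$$0\le2L\big(F(u';U')-F(E';U')\big)+C,$$

with $C$ independent of $L$. Let $L\to\infty$. □

A point of the interface is *regular* if, near it, the interface is one of the following:

- a smooth minimal hypersurface;
- three smooth minimal hypersurfaces $\overline\Sigma_1,\overline\Sigma_2,\overline\Sigma_3$ meeting at $120^\circ$ along a smooth common boundary $\Gamma$.

The interface of a minimal partition, oriented by the $\nu_j$, is a locally area-minimizing flat chain modulo 3. We use the following known results about such chains. For (i) see [1][14][19]. Part (ii) is due to Taylor [16]. Part (iii) is due to Allard [1] and Simon [14], see also [8], with higher regularity from [10].

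**Theorem 2.3.** *Let $E$ be a minimal partition.*

*(i) The ratio $\theta(x,r):=F(E;B_r(x))/(\omega_{n-1}r^{n-1})$ is nondecreasing in $r$, and is constant only if $E$ is a cone about $x$. Blow-ups, and blow-downs if $E$ is defined on $R^n$, subconverge in $L^1_{loc}$ to minimal cones, with convergence of the area measures. A tangent cone of a cone at $x\ne0$ is the product of the line $Rx$ and a minimal cone. The interface points at which no tangent cone is invariant along a $(k+1)$-dimensional subspace form a set of dimension at most $k$.*

*(ii) Every minimal cone in $R^n$, $n\le3$, is standard.*

*(iii) There is $\varepsilon_n>0$ with the following property. If $E$ is minimal in $B_1$ and within $\varepsilon_n$ of a standard cone in $L^1(B_1)$, then all its interface points in $B_{1/2}$ are regular. If that cone has three phases, then $\Gamma$ meets $B_{1/2}$.*

## 3. A second-order optimality condition

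In this section $E$ is a minimal partition of $R^n$, and $W$ is an open set in which all interface points are regular. Functions and vector fields on $\Sigma_j$ are smooth up to $\Gamma$ and have compact support in $W$.

Let $\tau_j$ be the unit conormal of $\Gamma$ pointing into $\Sigma_j$. All the $\nu_j$ point from a phase $E_i$ into $E_{i+1}$. Hence there is a rotation $J$ by $90^\circ$ of the normal plane of $\Gamma$ such that

$$\nu_j=J\tau_j,\qquad\sum_j\tau_j=\sum_j\nu_j=0,\qquad\tau_j\cdot\nu_{j+1}<0.\tag{3.1}$$

Let $A_j(X,Y):=D_XY\cdot\nu_j$ be the second fundamental form of $\Sigma_j$. Let $H$ be the mean curvature vector of $\Gamma$, so that $\operatorname{div}_\Gamma z=-H\cdot z$ for every normal field $z$. Put

$$k_j:=H\cdot\tau_j,\qquad a_j:=H\cdot\nu_j=-A_j(\tau_j,\tau_j).$$

The last equality holds because $A_j$ is trace-free. For a vector $z=s\tau_j+\varphi\nu_j$ normal to $\Gamma$ and $\varepsilon>0$, define

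$$g_j(z):=-\varepsilon s+\frac{\varepsilon^2}2\,(2a_j\varphi s+k_js^2).$$

**Lemma 3.1.** *(a) Let $Z=\varphi\nu_j+V$ be a vector field along $\Sigma_j$, with $V$ tangent. Suppose that its restriction $z$ to $\Gamma$ is normal to $\Gamma$. Then $x\mapsto x+\varepsilon Z(x)$ changes the area of $\Sigma_j$ by*

$$\frac{\varepsilon^2}2\int_{\Sigma_j}\big(|\nabla\varphi|^2-|A_j|^2\varphi^2\big)+\int_\Gamma g_j(z)+O(\varepsilon^3).$$

*(b) Let $z,z'$ be normal fields on $\Gamma$ with $z'-z=\lambda\tau_j$ and $\lambda\ge0$. The strip $(x,t)\mapsto x+\varepsilon((1-t)z+tz')$, $(x,t)\in\Gamma\times[0,1]$, has area*

$$\int_\Gamma\big(g_j(z)-g_j(z')\big)+O(\varepsilon^3).$$

*(c) Every normal vector $z$ satisfies*

$$\sum_jg_j(z)=\frac{\varepsilon^2}2\sum_jk_j(z\cdot\nu_j)^2.$$

*Proof.* (a) We omit the index $j$. The first derivative of the area is $\int_\Sigma\operatorname{div}V=-\int_\Gamma s$. The second derivative is the integral of

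$$|\nabla\varphi+AV|^2+(\operatorname{div}V)^2-\operatorname{tr}\big((\nabla V-\varphi A)^2\big).$$

The Codazzi and Gauss equations give $\operatorname{div}A=0$ and $\operatorname{Ric}(V,V)=-|AV|^2$. So this integrand equals

$$|\nabla\varphi|^2-|A|^2\varphi^2+\operatorname{div}\big(2\varphi AV+(\operatorname{div}V)V-\nabla_VV\big).$$

On $\Gamma$ we have $V=s\tau$, and the outer conormal is $-\tau$. The flux of the last field is therefore

$$-2\varphi sA(\tau,\tau)-s\operatorname{div}_\Gamma(s\tau)=2a\varphi s+ks^2.$$

(b) Write $z_t:=(1-t)z+tz'=s\tau_j+\varphi\nu_j$. Then $\varphi$ does not depend on $t$, and $ds=\lambda\,dt$. The Jacobian of the strip is

$$\varepsilon\lambda\big(1+\varepsilon\operatorname{div}_\Gamma z_t+O(\varepsilon^2)\big)=\varepsilon\lambda\big(1-\varepsilon(a_j\varphi+k_js)\big)+O(\varepsilon^3).$$

This is $-\partial_tg_j(z_t)+O(\varepsilon^3)$.

(c) Identify the normal plane with the complex plane so that $J=i$. Then $z\bar\tau_j=s+i\varphi$ and $H\bar\tau_j=k_j+ia_j$. Hence

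$$k_j(s^2-\varphi^2)+2a_j\varphi s=\operatorname{Re}(\bar Hz^2\bar\tau_j).$$

By (3.1), both this expression and $s=z\cdot\tau_j$ sum to zero over $j$. □

For functions $f_j$ on $\Sigma_j$, put

$$Q(f):=\sum_j\Big\{\int_{\Sigma_j}\big(|\nabla f_j|^2-|A_j|^2f_j^2\big)+\int_\Gamma k_jf_j^2\Big\}.$$

Part (a) of the next theorem is the usual stability inequality. Part (b) is what strong duality adds. The cross-section of its competitor is the honeycomb of Knutson and Tao [11] for $2\times2$ matrices. A half-integral configuration of the same kind underlies the integrality gap example for multiway cut in [5].

**Theorem 3.2.** *(a) If $f_1+f_2+f_3=0$ on $\Gamma$, then $Q(f)\ge0$.*

*(b) If $E$ is strongly minimal in $R^n$, then $Q(f)\ge0$ whenever*

$$f_j\le f_{j+1}+f_{j-1}\quad\text{on }\Gamma\quad(j=1,2,3).\tag{3.2}$$

*Proof.* (a) There is a normal field $z$ on $\Gamma$ with $z\cdot\nu_j=f_j$ for all $j$. Extend it to each $\Sigma_j$ with normal component $f_j$. For small $\varepsilon$, the displaced sheets are the interfaces of a partition. Apply Lemma 3.1(a) and (c).

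(b) We replace each sheet by two sheets of weight $1/2$, at heights $\pm\varepsilon f_j$, and join the six sheets by three thin strips.

Define normal fields $z_1,z_2,z_3$ on $\Gamma$ by

$$z_j\cdot\nu_{j+1}=f_{j+1},\qquad z_j\cdot\nu_{j-1}=-f_{j-1}.\tag{3.3}$$

Then $z_j\cdot\nu_j=f_{j-1}-f_{j+1}$. These three numbers sum to zero, so there is a normal field $z_*$ with

$$z_*\cdot\nu_j=z_j\cdot\nu_j\quad(j=1,2,3).\tag{3.4}$$

Thus $z_*-z_j=\lambda_j\tau_j$ for a function $\lambda_j$. Taking the inner product with $\nu_{j+1}$, we get

$$\lambda_j\,\tau_j\cdot\nu_{j+1}=f_j-f_{j-1}-f_{j+1}.\tag{3.5}$$

By (3.1) and (3.2), $\lambda_j\ge0$.

By (3.3), we can choose vector fields $Z_j^\pm$ along $\Sigma_j$, with normal components $\pm f_j$, such that $Z_j^+=z_{j-1}$ and $Z_j^-=z_{j+1}$ on $\Gamma$. Regard $\Sigma_j$ as a current oriented by $\nu_j$. By (3.1), the three sheets induce the same orientation on $\Gamma$. Let $\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_*$ be the images of $\Gamma$ under the displacements $\varepsilon z_1,\varepsilon z_2,\varepsilon z_3,\varepsilon z_*$. Let $S_j$ be the strip from $z_j$ to $z_*$, oriented so that $\partial S_j=\Gamma_j-\Gamma_*$. Put

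$$T_j:=(\mathrm{id}+\varepsilon Z_j^+)_\#\Sigma_j+(\mathrm{id}+\varepsilon Z_j^-)_\#\Sigma_j+S_j .$$

The current $C_j:=\frac12T_j-\Sigma_j$ has compact support, and its boundary

$$\partial C_j=\tfrac12(\Gamma_1+\Gamma_2+\Gamma_3-\Gamma_*)-\Gamma$$

does not depend on $j$. So $C_{j+1}-C_{j-1}$ is a compactly supported cycle of codimension one in $R^n$. Its normal vector measure is therefore $Dv_j$ for a compactly supported $BV$ function $v_j$. Moreover $\sum v_j=0$, since this sum has zero gradient.

Let $u:=1_E+v$, and let $m_j$ be the normal vector measure of $\frac12T_j$. By (1.1), $Du_j=m_{j+1}-m_{j-1}$, so $\Psi(Du)\le\sum|m_j|$. For a large ball $U$, strong minimality and Lemma 3.1(a) and (b) give

$$\begin{aligned}0&\le2F(u;U)-2F(E;U)\\&\le\varepsilon^2\sum_j\int_{\Sigma_j}\big(|\nabla f_j|^2-|A_j|^2f_j^2\big)+\int_\Gamma\sum_j\Big(\sum_{i=1}^3g_j(z_i)-g_j(z_*)\Big)+O(\varepsilon^3).\end{aligned}$$

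By (3.3) and (3.4),

$$\sum_{i=1}^3(z_i\cdot\nu_j)^2-(z_*\cdot\nu_j)^2=2f_j^2.$$

Hence Lemma 3.1(c) shows that the right-hand side is $\varepsilon^2Q(f)+O(\varepsilon^3)$. Let $\varepsilon\to0$. □

## 4. Classification theorem

Let $E$ be a minimal cone in $R^4$. By Theorem 2.3, every interface point other than the origin is regular. So $M_j:=\overline\Sigma_j\cap S^3$ is a compact smooth minimal surface in $S^3$, possibly disconnected or empty. The three surfaces have the common boundary $\gamma:=\Gamma\cap S^3$, a finite union of disjoint circles. We call $L:=M_1\cup M_2\cup M_3$ the *link*.

From now on, $A_j$ and $\nabla$ refer to $M_j$. Along $\gamma$, $H$ is the curvature vector of $\gamma$ in $S^3$, and $k_j$ is its geodesic curvature in $M_j$. Put

$$q(h):=\sum_j\Big\{\int_{M_j}\Big(|\nabla h_j|^2+\big(\tfrac14-|A_j|^2\big)h_j^2\Big)+\int_\gamma k_jh_j^2\Big\}.$$

**Lemma 4.1.** *Let $h_j$ be smooth on $M_j$. If $\sum h_j=0$ on $\gamma$, then $q(h)\ge0$. If $E$ is strongly minimal, then $q(h)\ge0$ also when the $h_j$ satisfy the triangle inequalities on $\gamma$.*

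*Proof.* Apply Theorem 3.2 to $f_j(rx):=w(r)h_j(x)$, where $x\in M_j$ and $0\le w\in C_c^\infty(0,\infty)$. We have

$$Q(f)=q(h)\int w^2dr+\Big(\int r^2w'^2dr-\frac14\int w^2dr\Big)\sum_j\int_{M_j}h_j^2.$$

By the sharp Hardy inequality, the infimum of $\int r^2w'^2dr\big/\int w^2dr$ is $1/4$. □

**Lemma 4.2.** *The functions $h_j:=(|A_j|^2+\delta)^{1/2}$ satisfy the triangle inequalities on $\gamma$ for every $\delta\ge0$. Moreover,*

$$\sum_j\Big\{\int_{M_j}\Big(\tfrac12|\nabla A_j|^2+|A_j|^2-\tfrac12|A_j|^4\Big)+\int_\gamma k_j|A_j|^2\Big\}=0.\tag{4.1}$$

*Proof.* Let $T$ be a unit tangent of $\gamma$, and let a prime denote the derivative along $T$. We have $A_j(T,T)=a_j=-A_j(\tau_j,\tau_j)$. The frames $(\tau_j,\nu_j)$ differ by constant rotations, so the torsion

$$b:=A_j(T,\tau_j)=D_T\tau_j\cdot\nu_j$$

does not depend on $j$. Thus

$$\sum_ja_j=0,\qquad|A_j|^2=2(a_j^2+b^2).\tag{4.2}$$

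The three vectors $\big(\sqrt2\,a_j,\ \sqrt{2b^2+\delta}\;\nu_j\big)\in R\times R^4$ have lengths $h_j$ and sum to zero. This proves the first assertion.

On $M_j$ we have $\nabla_TT=k_j\tau_j$ and $\nabla_T\tau_j=-k_jT$. Since $\nabla A_j$ is totally symmetric and trace-free,

$$\begin{aligned}(\nabla_{\tau_j}A_j)(T,T)&=(\nabla_TA_j)(T,\tau_j)=b'+2k_ja_j,\\(\nabla_{\tau_j}A_j)(T,\tau_j)&=-(\nabla_TA_j)(T,T)=-a_j'+2k_jb.\end{aligned}$$

It follows that

$$\tfrac14\,\partial_{\tau_j}|A_j|^2=a_jb'-ba_j'+k_j|A_j|^2.\tag{4.3}$$

Simons' identity [15] for a minimal surface in $S^3$ reads

$$\tfrac14\Delta|A_j|^2=\tfrac12|\nabla A_j|^2+|A_j|^2-\tfrac12|A_j|^4.$$

Integrate it over $M_j$, whose outer conormal is $-\tau_j$, and use (4.3). The $j$-th summand of (4.1) then equals $\int_\gamma(ba_j'-a_jb')$. These integrals sum to zero by (4.2). □

We also need the pointwise identity

$$\big|\tfrac12\nabla|A_j|^2\big|^2=\tfrac12|A_j|^2|\nabla A_j|^2.\tag{4.4}$$

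To check it, diagonalize $A_j=\operatorname{diag}(\lambda,-\lambda)$ at a point, and let $\alpha,\beta$ be the $111$ and $112$ components of $\nabla A_j$. Both sides equal $4\lambda^2(\alpha^2+\beta^2)$.

By (4.4), the Lipschitz function $|A_j|$ satisfies $|\nabla|A_j||^2=\frac12|\nabla A_j|^2$ almost everywhere. Subtracting (4.1) from the definition of $q$, we find that both the gradient terms and the junction terms cancel:

$$q\big(|A_1|,|A_2|,|A_3|\big)=-\sum_j\int_{M_j}\Big(\tfrac34|A_j|^2+\tfrac12|A_j|^4\Big).\tag{4.5}$$

**Lemma 4.3.** *If $A_j\equiv0$ for all $j$, then $E$ is standard.*

*Proof.* Since all $a_j$ vanish, $H=0$, so $\gamma$ consists of great circles. Each component of $M_j$ is a domain in a great sphere, bounded by disjoint great circles. It is therefore a great sphere or a hemisphere. Hence each component of $L$ is a great sphere, or three hemispheres with a common boundary.

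A great circle meets every great sphere in at least one pair of antipodal points, so it meets every closed hemisphere. Thus $L$ has at most one component. □

**Theorem 4.4.** *Every strongly minimal cone in $R^4$ is standard.*

*Proof.* For $\delta>0$, Lemmas 4.1 and 4.2 give $q(h)\ge0$ for $h_j=(|A_j|^2+\delta)^{1/2}$. As $\delta\to0$, $h_j\to|A_j|$ uniformly and in $H^1(M_j)$. So the left-hand side of (4.5) is nonnegative, and $A_j\equiv0$. Apply Lemma 4.3. □

*Proof of Theorem 1.2.* Let $S$ be the set of non-regular interface points. It is relatively closed. For $n\le3$ it is empty by Theorem 2.3, so let $n\ge4$.

By Lemmas 2.1 and 2.2(a), every tangent cone is strongly minimal. If a tangent cone at $x$ is invariant along an $(n-4)$-dimensional subspace, it is standard by Lemma 2.2(b) and Theorem 4.4. Then $x$ is regular by Theorem 2.3(iii). Hence $S$ is empty for $n=4$, and $\dim S\le n-5$ for $n\ge5$ by Theorem 2.3(i).

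Let $n=5$, and suppose that points $x_k\in S\setminus\{x\}$ converge to $x\in B$. Blow up at $x$ at the scales $|x_k-x|$. Along a subsequence we obtain a strongly minimal cone, and the rescaled points converge to a unit vector $y$ in its interface. Every tangent cone at $y$ splits off a line, so it is standard. Theorem 2.3(iii), applied in a small ball about $y$, shows that $x_k$ is regular for large $k$. This is a contradiction. □

*Proof of Theorem 1.1.* If $E$ is standard, choose constant vectors $\xi_j$ forming an equilateral triangle of side 1, with $\xi_{j-1}-\xi_{j+1}=\nu_j$ on each nonempty $\Sigma_j$. Then (2.1) is an equality for $u=1_E$, so $E$ is calibrated in every ball.

Conversely, suppose that $E$ is calibrated in every ball. It is strongly minimal by Lemma 2.1. A blow-down is standard by Lemma 2.2(a) and Theorem 4.4. So $\theta_\infty:=\lim_{r\to\infty}\theta(x,r)$, which does not depend on $x$, is $0$, $1$ or $3/2$.

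If $\theta_\infty=0$, there is only one phase. If $\theta_\infty=1$, let $x$ be any interface point. If $\theta_\infty=3/2$, let $x$ be a point of $\Gamma$, which exists by Theorem 2.3(iii). In both cases $\theta(x,0+)\ge\theta_\infty$, so $\theta(x,\cdot)$ is constant and $E$ is a cone about $x$. Theorem 4.4 shows that it is standard. □

## 5. Minimizers with a possible duality gap

Formula (4.5) holds for every minimal cone in $R^4$. It gives the following result without any assumption on the dual problem. Part (a) uses the Gauss–Bonnet theorem on the link, as in [2] and, for capillary cones, in [7].

**Theorem 5.1.** *Let $E$ be a minimal cone in $R^4$.*

*(a) Every component of $\partial E_i\cap S^3$ is a topological sphere.*

*(b) If $E$ is invariant under a nontrivial one-parameter group of rotations, then $E$ is standard.*

*Proof.* (a) A component $N$ is a closed orientable surface, made of components of $M_{i+1}$ and $M_{i-1}$. Let $h$ be $1$ on the former, $-1$ on the latter, and $0$ on all other components of the $M_j$. Then $\sum h_j=0$ on $\gamma$. The Gauss curvature is $1-|A|^2/2$. By Lemma 4.1 and the Gauss–Bonnet theorem on each piece,

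$$0\le q(h)=2\pi\chi(N)-\int_N\Big(\tfrac34+\tfrac12|A|^2\Big).$$

So $\chi(N)>0$, and $N$ is a sphere.

(b) Call the components of the $M_j$ *faces*. Let $G$ be the graph whose vertices are the faces and the circles of $\gamma$, with each circle joined to its three faces.

We claim that $G$ is a forest. By (a) and Alexander duality, $H_1(S^3\setminus\partial E_i)=0$ for each $i$. Every component of $S^3\setminus L$ is a component of some $S^3\setminus\partial E_i$, so $H_1(S^3\setminus L)=0$. Alexander duality then gives $H^1(L)=0$. The graph $G$ embeds in $L$, and collapsing the circles and the faces outside collars of their boundaries retracts $L$ onto $G$ up to homotopy. So $H^1(G)=0$, as claimed.

The generator of the rotations is tangent to each circle of $\gamma$, and has constant length along it. If this length were zero, the group would fix $x,T,\tau_1,\tau_2$ at a point $x$ of the circle, and so would be trivial. The group is therefore transitive on each circle, and the $|A_j|$ are constant there.

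By Lemma 4.2, for each circle there are unit vectors $e_1,e_2,e_3\in R^2$ with $\sum|A_j|e_j=0$. Each such triple may be rotated as a whole. Since $G$ is a forest, we can rotate the triples successively so that all the circles of a face assign the same vector $e$ to that face. On a face without boundary, choose any unit vector. The two components $h^1,h^2$ of $|A|e$ are then Lipschitz and sum to zero on $\gamma$, and

$$q(h^1)+q(h^2)=q(|A_1|,|A_2|,|A_3|).$$

Lemma 4.1 extends to such functions. Indeed, approximate them in $H^1$ by smooth functions, and subtract on $M_3$ the harmonic extension of the sum of the three traces. Hence (4.5) gives $A_j\equiv0$, and Lemma 4.3 applies. □

## 6. Extension to unequal interface tensions

Let $\sigma_j>0$ satisfy $\sigma_j<\sigma_{j+1}+\sigma_{j-1}$, and replace $F$ by $\sum\sigma_j|\mu_j|$. In $(D)$ the constraints become $|\xi_{j-1}-\xi_{j+1}|\le\sigma_j$. Theorem 2.3 concerns equal tensions, so we now assume regularity away from the vertex.

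**Theorem 6.1.** *Let $E$ be a cone in $R^4$ which is calibrated in the unit ball for the tensions $\sigma_j$. Suppose that, away from the origin, its interface is locally a smooth hypersurface, or three smooth sheets $\overline\Sigma_j$ with a smooth common boundary and distinct conormals. Then $E$ consists of one phase, two half-spaces, or three wedges about a 2-plane with $\sum\sigma_j\tau_j=0$.*

*Proof.* Define $\Psi$ using $\sum\sigma_j|m_j|$. The inequalities on the tensions give $F(1_E;\cdot)=F(E;\cdot)$, and the proof of Lemma 2.1 is unchanged. By scaling, $E$ is strongly minimal in $R^4$. The first variation shows that the sheets are minimal and that

$$\sum_j\sigma_j\tau_j=\sum_j\sigma_j\nu_j=0.$$

The three angles are therefore constant and lie in $(0,\pi)$. In particular $\tau_j\cdot\nu_{j+1}<0$, and $b$ is common to the three sheets.

Give the $j$-th term of every sum over the sheets the weight $\sigma_j$. Lemma 3.1 remains valid. Define $z_j$ by (3.3). Then

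$$\sigma_j\,z_j\cdot\nu_j=\sigma_{j-1}f_{j-1}-\sigma_{j+1}f_{j+1}.$$

These numbers sum to zero, so (3.4) again defines $z_*$. Formula (3.5) becomes

$$\sigma_{j+1}\lambda_j\,\tau_j\cdot\nu_{j+1}=\sigma_jf_j-\sigma_{j-1}f_{j-1}-\sigma_{j+1}f_{j+1}.$$

So Theorem 3.2(b) and Lemma 4.1 hold when the numbers $\sigma_jf_j$, respectively $\sigma_jh_j$, satisfy the triangle inequalities.

We have $\sum\sigma_ja_j=0$. Hence the vectors $\sigma_j\big(\sqrt2a_j,\sqrt{2b^2+\delta}\,\nu_j\big)$ sum to zero, and so do the terms $\sigma_j(ba_j'-a_jb')$. This gives the weighted forms of Lemma 4.2 and (4.5). As in Theorem 4.4, $A_j\equiv0$. The proof of Lemma 4.3 does not use the values of the angles, and completes the argument. □

## 7. Concluding remark

We have not removed the hypothesis of strong duality from Theorems 1.1 and 1.2. It enters only through Theorem 3.2(b), whose competitor has half-integer values and is in general not a partition. Any non-standard minimal cone in $R^4$ must have a duality gap, by Theorem 4.4, and a finite symmetry group, by Theorem 5.1.

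Some restriction on the dimension in Theorem 1.1 is necessary. The Simons cone in $R^8$ is calibrated [3], and it defines a calibrated three-phase partition with one empty phase. Our argument does not decide the cases $5\le n\le7$. When $\gamma$ has dimension greater than one, the junction term in Simons' identity involves the full second fundamental form of $\gamma$, and the cancellation leading to (4.5) is lost.
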